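# BF-Max with One Iteration per Error: the Optimal Failure Exponent for Codes with Independent Columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BF-Max decoder flips one bit per iteration, and its Decoding Failure Rate (DFR) has been modeled when $t$ iterations are used to correct $t$ errors. We study how small the DFR can become in this setting if the code and the reliability metric are both redesigned. For $r\times n$ parity-check matrices with independent columns from any common distribution, and any metric computed from a bit's own column and the decoding history, the average DFR is at least $\frac{t}{t+1}\big(1-(1-2^{-r/t})^{n-t}\big)$. A similar bound holds for several classes of columns. The exponent $r/t$ is optimal: for large $t$ and $r/t$, graded column weights and a minor variant of BF-Max give DFR at most $n2^{-(1-\delta)r/t}$ on errors spread evenly among the weight classes. We also attain this exponent with high-rate quasi-cyclic codes, for $r=\Theta(t^2)$, tested keys and equally many errors per block. The existing model for regular codes gives at best about $0.314\,r/t$. Finally, for independent columns and large $t$ and $n/t$, adding $\delta t$ iterations lowers the required redundancy from about $t\log_2n$ to about $t\log_2(n/t)$. No heuristic assumption on the counters is used.

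## I. Introduction

Cryptosystems based on Quasi-Cyclic Moderate-Density Parity-Check (QC-MDPC) codes, such as BIKE, decrypt by Bit-Flipping (BF) decoding. Failures can be turned into key recovery [2], so the DFR must lie far below what can be simulated. Baldelli, Baldi, Chiaraluce and Santini [1] proposed BF-Max, which flips a single bit with the largest counter in each iteration. With exactly $t$ iterations for $t$ errors, it succeeds if and only if every flip is correct. From this and two heuristic assumptions, they derive a closed formula for the DFR on regular codes.

Other analyses treat parallel decoders with one to three iterations [3]–[5]. Lower bounds have been obtained from maximum likelihood decoding [6], and error floors have been modeled through near-codewords [7]. A version of BF-Max that recognizes near-codewords is simulated in [8]. These works evaluate given families of codes. To the best of our knowledge, none bounds the DFR that one iteration per error allows over all column distributions and reliability metrics.

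*Our contribution.* We show that each flip can draw on about $r/t$ bits of syndrome.

1. For ensembles with independent columns, we give a non-asymptotic lower bound on the average DFR of every greedy decoder with $t$ iterations (Theorem III.1).
2. We attain its exponent with graded column weights, for errors balanced among the weight classes (Theorem IV.1). In this setting the optimal redundancy for DFR $2^{-\lambda}$ is asymptotically $t(\lambda+\log_2n)$.
3. We attain the same exponent with QC-MDPC codes having a large constant number of blocks, equally many errors per block, and keys passing a simple test (Theorem V.1). This proved exponent is more than three times the best one predicted by the formula of [1].
4. For independent columns and large $t$ and $n/t$, we show that $(1+\delta)t$ iterations approach the counting bound $t\log_2(n/t)$ (Theorem VI.1). When $t=\sqrt n$, insisting on $t$ iterations thus doubles the redundancy needed for a vanishing DFR.

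The lower bound does not cover QC or row-regular ensembles, whose columns are dependent. The constructions are asymptotic, and we propose no cryptographic parameters.

Several ideas come from earlier work. Comparing a greedy algorithm with a run restricted to the true support is the method of Tropp and Gilbert [9]. Our graded weights are a binary counterpart of the power allocation of Joseph and Barron [10]. Irregular graphs were used for hard-decision decoding in [11], and our expansion arguments follow [12]. Jian, Pfister and Narayanan [13] approach the counting bound at high rates with hard decisions, using spatially coupled BCH constraints rather than single parity checks.

## II. Notation and background

Let $\mathbf H\in\mathbb F_2^{r\times n}$, not necessarily of full rank. Its $i$-th column has support $J_i$ and weight $v_i$. The error has support $E$, with $|E|=t\ge1$, and we set $\Lambda=r/t$.

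For a set $R$ of positions, let $\mathbf s(R)$ be its syndrome and $\chi_j(R)=(-1)^{s_j(R)}$. The *bias*, the *load* and the *gain* of position $i$ are
$$b(R)=\frac1r\sum_j\chi_j(R),\qquad \mu(R)=\frac1r\sum_{i\in R}v_i,\qquad g_i(R)=-\sum_{j\in J_i}\chi_j(R).$$
Thus $g_i=2\sigma_i-v_i$, where $\sigma_i$ is the usual counter. Flipping $i$ lowers the syndrome weight by $g_i$ and raises the bias by $2g_i/r$.

For a set $U$ of positions, let $\nu_j$ be the number of its columns that contain row $j$. The *overlap* of $U$ is $\mathrm{ov}(U)=\sum_j\max(\nu_j-1,0)$. A row with $\nu_j\ge2$ is *shared*, and
$$\sum_{j\text{ shared}}\nu_j\le2\,\mathrm{ov}(U).\tag{1}$$

### A. Ensembles and decoders

In an *independent-column ensemble*, the positions are partitioned into $L$ classes, the columns are independent, and columns in the same class have the same distribution on $\mathbb F_2^r$. These distributions are arbitrary. Already $L=1$ allows any distribution of column weights.

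A *greedy decoder* flips at most one position per iteration. It gives every position not yet flipped a score, which is any function of its class, its column and the *transcript*. The transcript consists of the input syndrome and of the positions and columns flipped so far, in order. Whenever the decoder flips a new position, it picks uniformly among those of highest score. It may also stop, or flip an old position again.

By *BF-Max* we mean the decoder that flips a uniformly chosen position of largest gain, until the syndrome is null or the iterations run out. For constant column weight, this is the decoder of [1]. In general it is steepest descent on the syndrome weight, as in gradient descent BF [14] without the channel term. *Locked BF-Max* considers only positions not yet flipped. Both are greedy decoders. Decoding fails if the output is not $E$.

### B. Two probabilistic tools

If $J$ is a uniform set of $v$ rows and $f$ is a real function on the rows, Hoeffding [15, Theorem 4] gives
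$$\mathbb E\,e^{\sum_{j\in J}f(j)}\le\Big(\frac1r\sum_je^{f(j)}\Big)^v.\tag{2}$$
In particular, if $|f|\le1$, then $\sum_{j\in J}f(j)$ is sub-Gaussian about its mean, with variance proxy $v$.

Next, consider at most $M$ trials, each succeeding with probability at most $p\le1$ given the earlier ones. A union bound gives
$$\Pr[\text{at least }k\text{ successes}]\le2^Mp^k.\tag{3}$$

## III. A lower bound on the DFR

### A. Main intuition

In each iteration, a greedy decoder in effect scans all possible columns by decreasing score, until it meets a column of $\mathbf H$. For a syndrome fixed in advance, it finds $t$ random columns within a scanned probability mass $q$ with probability at most $q^t$. There are only $2^r$ syndromes, so the scanned mass is rarely much below $2^{-r/t}$. Any error-free column in the scanned region causes a failure.

### B. The bound

**Theorem III.1.** *Consider any independent-column ensemble and any greedy decoder with $t$ iterations. Fix $E$ of size $t$ such that every class has at least $N\ge1$ positions outside $E$. Averaged over the ensemble,*
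$$\mathrm{DFR}\ge\frac t{t+1}\Big(1-\big(1-2^{-r/t}\big)^N\Big).$$

*Proof.* Stopping early or flipping a position twice leads to failure, so we may assume that a new position is flipped in every iteration.

Give position $i$ a *record* $z_i$, made of its class, its column and independent uniform variables $\xi_1,\dots,\xi_t\in(0,1)$. Let $P_i$ be the law of $z_i$, which depends only on the class. In iteration $k$, the *priority* $\pi_k(z)$ of a record is $\xi_k$ plus the rank of its score among the finitely many possible score values. Flipping the position of highest priority implements the decoder. For a fixed transcript, $\pi_k$ has no atoms under any $P_i$.

For an arbitrary input $\mathbf s\in\mathbb F_2^r$, the *restricted run* is the run in which only positions of $E$ compete. Let $y_k$ be its winning priority in iteration $k$. Define the scanned set and its mass by
$$\mathcal A=\{z:\pi_k(z)\ge y_k\text{ for some }k\},\qquad T(\mathbf s)=\max_{1\le i\le n}P_i(\mathcal A).$$
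We claim that, for fixed $\mathbf s$ and $q\in[0,1]$,
$$\Pr[T(\mathbf s)\le q]\le q^t.\tag{4}$$

We prove a stronger statement. Fix a transcript that leaves $R\subseteq E$ unflipped, and a measurable set $\mathcal B$ with $\max_iP_i(\mathcal B)\le q$. Draw the records of $R$ independently from their laws, continue the restricted run, and let $\mathcal A$ be the set scanned in this continuation. With $c_i=q-P_i(\mathcal B)$,
$$\Pr\Big[z_i\notin\mathcal B\text{ for all }i\in R,\ \ \max_{1\le i\le n}P_i(\mathcal A\cup\mathcal B)\le q\Big]\le\prod_{i\in R}c_i.\tag{5}$$

We use induction on $|R|$, the empty case being trivial. Let $\pi$ be the current priority, and put
$$F_i(y)=P_i(\{\pi\ge y\}\setminus\mathcal B),\qquad G_i=\{z\notin\mathcal B:F_i(\pi(z))\le c_i\}.$$
The function $F_i$ decreases continuously from $1-P_i(\mathcal B)\ge c_i$ to $0$. Hence $P_i(G_i)=c_i$. Moreover, $P_i(G_i\cap\{\pi<y\})=c_i-F_i(y)$ whenever $F_i(y)\le c_i$.

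Fix $i\in R$, condition on $z_i$, and put $y=\pi(z_i)$ and $\mathcal B'=\mathcal B\cup\{\pi\ge y\}$. Consider the part of the event in (5) in which $i$ is flipped next. It requires $z_i\notin\mathcal B$ and $\max_hP_h(\mathcal B')\le q$. Hence $z_i\in G_i$, and $F_h(y)\le c_h$ for all $h$. It also requires, almost surely, that the other records of $R$ avoid $\mathcal B'$. By induction, its conditional probability is at most
$$\prod_{h\in R\setminus\{i\}}\big(c_h-F_h(y)\big)=\prod_{h\in R\setminus\{i\}}P_h(G_h\cap\{\pi<y\}).$$
The integral of the right side over $z_i\in G_i$ is the probability that $z_h\in G_h$ for all $h\in R$ and that $i$ has the highest priority. Summing over $i$ gives $\prod_{h\in R}c_h$. This proves (5), and (4) is the case $R=E$, $\mathcal B=\varnothing$.

Now let $T=T(\mathbf s(E))$. A union bound over all inputs gives $\Pr[T\le q]\le2^rq^t$. So $T$ stochastically dominates $2^{-\Lambda}Y$, where $Y$ has density $ty^{t-1}$ on $[0,1]$.

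If decoding succeeds, the actual run equals the restricted one, and almost surely no record outside $E$ lies in $\mathcal A$. These records are independent of $\mathcal A$. Therefore
$$\mathrm{DFR}\ge\mathbb E\big[1-(1-T)^N\big]\ge\mathbb E\,\phi(Y),\qquad\phi(y)=1-(1-2^{-\Lambda}y)^N.$$
By concavity $\phi(y)\ge y\phi(1)$, and $\mathbb EY=t/(t+1)$. ∎

**Remark III.1.** The bound is at least $x/(2+2x)$ with $x=N2^{-\Lambda}$. For $\lambda\ge2$, a DFR of at most $2^{-\lambda}$ therefore requires
$$r\ge t(\lambda+\log_2N-2).\tag{6}$$
If $t\to\infty$ and $\log_2N-\Lambda\to\infty$, the DFR tends to one.

## IV. Reaching the bound with graded column weights

### A. Main intuition

At load $\mu$, an error of column weight $v$ has gain close to $ve^{-2\mu}$. An error-free column matches this with probability at most about $e^{-vD(\mu)}$, where
$$D(\mu)=e^{-2\mu}\ln\frac{1+e^{-2\mu}}{1-e^{-2\mu}}.$$
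This function is strictly decreasing. With constant column weight, the first flips therefore determine the DFR, and the later ones are safer than necessary. With graded weights, heavy errors are removed first, and all flips can be made equally safe. The total exponent available is $r$ times
$$\int_0^\infty D(\mu)\,d\mu=\frac12\int_0^1\ln\frac{1+\varepsilon}{1-\varepsilon}\,d\varepsilon=\ln2,$$
which is exactly one bit per parity check.

### B. The construction

Fix $\delta\in(0,1/2)$ and put $c=(1-\delta/2)\ln2$. Choose $0<\mu_0<\mu_*<\infty$ with $\int_{\mu_0}^{\mu_*}D=c$, and set
$$a=c/D(\mu_0),\qquad A=c/D(\mu_*),\qquad\alpha=\mu_0e^{-2\mu_*}/4.$$
Take an integer $L\ge2A/\mu_0$. Choose $\mu_0<\mu_1<\dots<\mu_L=\mu_*$ so that $D$ has integral $c/L$ on each subinterval. The numbers $a_\ell=L(\mu_\ell-\mu_{\ell-1})$ satisfy $a\le a_1<\dots<a_L\le A$ and
$$a_\ell D(\mu_{\ell-1})\ge c,\qquad\frac{a_1+\dots+a_\ell}L=\mu_\ell-\mu_0\le\mu_{\ell-1}-\frac{\mu_0}2.\tag{7}$$

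The *graded ensemble* has $L$ classes whose sizes differ by at most one. Its columns are independent, and those of class $\ell$ are uniform of weight $d_\ell=\lceil a_\ell\Lambda\rceil$. We put $\varepsilon_\ell=e^{-2\mu_{\ell-1}}$ and $\gamma_\ell=\varepsilon_\ell d_\ell$.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\delta$ and $L$, and on $B$ in Section V. We choose $\kappa>0$ small in terms of these, then $\eta\le\kappa$ small in terms of $\kappa$, and finally take $t$ and $\Lambda$ large. In particular $d_\ell\le2A\Lambda$. Let $m=\lceil\eta t\rceil$.

We call $E$ *balanced* if it has at most $t/L+\eta t$ positions in each class. The *level* of $R\subseteq E$ is the largest $\ell$ such that $R$ has at least $m$ positions in class $\ell$. If there is none, $R$ is *small* and has level $1$. The level cannot increase when $R$ shrinks.

**Lemma IV.1.** *Let $S$ be a set of at most $(1-\varepsilon_\ell)r/2$ rows, and $J$ a uniform set of $v$ rows, for any $v$. Then $\Pr[2|J\cap S|-v\ge\gamma_\ell]\le e^{-c\Lambda}$.*

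*Proof.* Let $e^\theta=(1+\varepsilon_\ell)/(1-\varepsilon_\ell)$. By (2),
$$\mathbb E\,e^{\theta(2|J\cap S|-v)}\le\Big(\frac{1-\varepsilon_\ell}2e^\theta+\frac{1+\varepsilon_\ell}2e^{-\theta}\Big)^v=1.$$
Since $\theta\gamma_\ell=d_\ell D(\mu_{\ell-1})\ge c\Lambda$, Markov's inequality concludes. ∎

The decoder selects which errors remain, so we cannot treat them as a uniform sample. We control all subsets at once, through two properties.

- **(P1)** $|b(R)-e^{-2\mu(R)}|\le\kappa\eta$ for every $R\subseteq E$.
- **(P2)** $\mathrm{ov}(U)\le\kappa\Lambda|U|$ for every $U\subseteq E$ with $|U|\le\sqrt\eta\,t$.

**Lemma IV.2.** *Fix $E$ and let $n\le t2^\Lambda$. In the graded ensemble, except with probability $t^{-\kappa\Lambda/2}$, (P1) holds, and (P2) holds even without the restriction $U\subseteq E$.*

*Proof.* Add the columns of a fixed $R$ one at a time. Adding column $i$ changes the bias from $b$ to $(1-2v_i/r)b+\zeta_i$. By (2), $\zeta_i$ is conditionally centered and sub-Gaussian with proxy $4v_i/r^2$. Hence $b(R)-\prod_{i\in R}(1-2v_i/r)$ is sub-Gaussian with proxy $8A/r$. The product equals $e^{-2\mu(R)}+O(1/t)$. So (P1) fails with probability at most $2^{t+1}\exp(-\kappa^2\eta^2t\Lambda/(64A))$.

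For a fixed $U$ of size $u\ge2$, draw its at most $2A\Lambda u$ ones in sequence. Each falls in an already used row with conditional probability at most $4Au/t$, and $\mathrm{ov}(U)$ counts these events. By (3), some set of size $u\le\sqrt\eta\,t$ violates (P2) with probability at most
$$(2^\Lambda et/u)^u\;2^{2A\Lambda u}\,(4Au/t)^{\kappa\Lambda u}\le(u/t)^{\kappa\Lambda u/2}\le(2/t)^{\kappa\Lambda}.$$
The first inequality holds because $\eta$ is small and $\Lambda$ is large. The second holds because $(u/t)^u$ decreases for $u\le t/e$. Summing over $u$ and adding the bound for (P1) gives the claim. ∎

**Lemma IV.3.** *Let the columns of class $\ell$ have weight $d_\ell$, let $E$ be balanced, and assume (P1) and (P2). Let $R\subseteq E$ be nonempty of level $\ell$. Take $U=R$ if $R$ is small, and otherwise let $U$ consist of $m$ positions of $R$ in class $\ell$. Then $b(R)\ge\varepsilon_\ell+\alpha$, and*
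$$\frac1{|U|}\sum_{i\in U}g_i(R)\ge d_\ell e^{-2\mu(R)}-4\kappa\Lambda\ge\gamma_\ell+\alpha a\Lambda.\tag{8}$$

*Proof.* By (7), $\mu(R)\le\mu_{\ell-1}-\mu_0/2+O(\eta+1/\Lambda)\le\mu_{\ell-1}-\mu_0/4$. Thus $e^{-2\mu(R)}\ge\varepsilon_\ell+2\alpha$. This gives the second inequality in (8) and, by (P1), the bound on $b(R)$.

Every row containing exactly one position of a set $Z$ is unsatisfied. So (1) gives
$$\sum_{i\in Z}g_i(Z)\ge d_1|Z|-4\,\mathrm{ov}(Z).\tag{9}$$
If $R$ is small, then $|R|<Lm\le\sqrt\eta\,t$, and (8) follows from (9) and (P2).

Otherwise, with $\nu_j$ referring to $U$,
$$\sum_{i\in U}g_i(R)=-\sum_j\nu_j\chi_j(R),\qquad\frac r2\big(b(R\setminus U)-b(R)\big)=-\sum_{\nu_j\text{ odd}}\chi_j(R).$$
By (1) and (P2), these quantities differ by at most $2\kappa\Lambda m$. By (P1), the second is at least
$$\frac r2e^{-2\mu(R)}\big(e^{2md_\ell/r}-1\big)-\kappa\eta r\ge md_\ell e^{-2\mu(R)}-\kappa\Lambda m.$$
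This proves (8). ∎

### C. The DFR with $t$ iterations

**Theorem IV.1.** *For every $\delta\in(0,1/2)$ there are $L$, $\eta$ and $C$ such that, if $t\ge C$, $r/t\ge C$ and $E$ is balanced, locked BF-Max with $t$ iterations has average DFR at most $n2^{-(1-\delta)r/t}$ on the graded ensemble.*

*Proof.* We may assume $n\le2^\Lambda$. By Lemma IV.2, (P1) and (P2) hold except with probability $2^{-\Lambda}$. Condition on records of $E$ for which they hold. This fixes the restricted run and leaves the other columns independent.

Split that run into at most $L+1/\eta$ windows, each of at most $m$ consecutive iterations starting from sets of a common level $\ell$. Let $S$ be the set of rows that are unsatisfied at some time in a given window. By Lemma IV.3,
$$|S|\le(1-\varepsilon_\ell-\alpha)r/2+2A\Lambda m\le(1-\varepsilon_\ell)r/2.$$
Throughout the window, some remaining error has gain above $\gamma_\ell$. A position $i\notin E$ has gain at most $2|J_i\cap S|-v_i$, which reaches $\gamma_\ell$ with probability at most $e^{-c\Lambda}$ by Lemma IV.1. If this happens for no position and no window, the decoder follows the restricted run and succeeds. Hence
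$$\mathrm{DFR}\le2^{-\Lambda}+(L+1/\eta)\,n\,2^{-(1-\delta/2)\Lambda}\le n2^{-(1-\delta)\Lambda}.\qquad∎$$

**Remark IV.1.** Let $t\to\infty$, $n\ge2t$ and $\lambda\ge2$. For balanced errors, $r\ge t(\lambda+\log_2n)/(1-\delta)$ suffices for DFR $2^{-\lambda}$. By (6), $r\ge(1-o(1))\,t(\lambda+\log_2n)$ is necessary whenever every class has a constant fraction of the $n$ positions free of errors. This includes the graded ensemble. A uniform error of weight $t$ is unbalanced with probability at most $Le^{-\eta^2t}$ [15], so the same asymptotics hold for uniform errors when $\lambda=o(t)$.

### D. Numerical comparison

Take the BIKE dimensions $r=12323$, $n=2r$ and $t=134$, with independent and identically distributed columns. Theorem III.1 gives $\mathrm{DFR}>2^{-78}$ for every column distribution and every greedy decoder with $t$ iterations. With the same $t$ and $n=2r$, reaching $2^{-128}$ requires $r>19000$.

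Now consider the formula of [1, Proposition IV.2] for regular codes, with $tv/r\to\mu\in(0,\infty)$, $t\to\infty$ and $r,n=\Theta(t^2)$. It models the initial counters as independent binomials, whose parameters tend to $(1\pm e^{-2\mu})/2$. Its value is at least the probability that one given error-free counter reaches all $t$ error counters. By the binomial tail estimate, this is at least $\exp(-(1+o(1))\,\mu D(\mu)\Lambda)$. Numerically, $\mu D(\mu)$ has maximum about $0.2175$, near $\mu=0.2$. The predicted exponent is thus at most about $0.314\,r/t$ bits at any rate, while grading approaches $r/t$ bits.

## V. Quasi-cyclic codes

Let $r$ be prime and $n=n_0r$, with $L\mid n_0$ and $n_0\mid t$. Class $\ell$ now consists of $n_0/L$ circulant blocks. The columns of such a block have supports $K+x$, $x\in\mathbb Z_r$, where $K$ is a uniform set of size $d_\ell$, drawn independently for each block.

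We call the key $\mathbf H$ *admissible* if it passes two polynomial-time tests.

- Distinct columns share at most $\tau=\ln r/\sqrt{\ln\ln r}$ rows. This bounds the maximum column intersection of [3].
- Each $K$ satisfies $\big|\sum_{y\in K}e^{2\pi\mathrm iky/r}\big|\le t^{3/4}$ for all nonzero $k\in\mathbb Z_r$.

The error is uniform among the vectors with exactly $t/n_0$ ones in each block.

**Theorem V.1.** *For every $\delta\in(0,1/2)$ and $B\ge1$ there are $L$ and $n_0$ such that the following holds as $t\to\infty$ with $t^2/B\le r\le Bt^2$. A random key is admissible with probability $1-o(1)$. Averaged over admissible keys and the errors above, BF-Max with $t$ iterations has DFR at most $2^{-(1-\delta)r/t}$.*

These codes have row weight $\Theta(\sqrt n)$ and design rate $1-1/n_0$, and no locking is needed. We take $L\ge\max(2A/\mu_0,\,8B/\delta)$ and prove two lemmas first.

**Lemma V.1.** *A random key is admissible with probability $1-o(1)$. For every admissible key, (P1) and (P2) hold except with probability $e^{-\omega(t)}$ over $E$.*

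*Proof.* Let $v=d_L$, so that $v^2/r=O(1)$. Columns of different blocks share at least $k$ rows with probability at most $(v^2/r)^k/k!$. If $|K\cap(K+x)|\ge2k$ with $x\ne0$, then $K$ contains $k$ disjoint pairs $\{y,y+x\}$. This has probability at most $\binom rk(v/r)^{2k}\le(v^2/r)^k/k!$. For $k=\lfloor\tau/2\rfloor$, both bounds are $r^{-\omega(1)}$. By (2), a given Fourier coefficient is too large with probability $e^{-\Omega(\sqrt t)}$. A union bound proves the first claim.

Fix an admissible key. For $f:\mathbb Z_r\to[-1,1]$ with mean $\bar f$, Parseval's identity gives
$$\sum_x\Big(\sum_{j\in K+x}f(j)-|K|\bar f\Big)^2\le t^{3/2}r.$$
Call a column *atypical* for $f$ if the term in parentheses exceeds $t^{7/8}$ in absolute value. Each block has at most $rt^{-1/4}$ atypical columns.

Label the errors $1,\dots,t$, with the block of each label fixed and the positions drawn without replacement. For a fixed set of labels, reveal the positions one at a time. Let $f$ be either $\chi$ of the positions already revealed, or the indicator of the rows they cover. In both cases the next column is atypical with conditional probability at most $2t^{-1/4}$.

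Now put $k=\lceil t(\ln\ln r)^{1/4}/\ln r\rceil$. By (3), except with probability $2\cdot4^t(2t^{-1/4})^k=e^{-\omega(t)}$, every set of labels has fewer than $k$ atypical steps for both choices of $f$.

With the first choice, the terms $\zeta_i$ in the proof of Lemma IV.2 satisfy $\sum|\zeta_i|=O(t^{-1/8}+k/t)=o(1)$. This gives (P1).

With the second choice, any $U\subseteq E$ of size $u\le\sqrt\eta\,t$ satisfies
$$\mathrm{ov}(U)\le u\big(4A^2\sqrt\eta\,\Lambda+t^{7/8}\big)+2A\Lambda k.$$
Since $k=o(t/\tau)$, this gives (P2) for $u\ge\kappa\Lambda/\tau$. For smaller $u$, we have $\mathrm{ov}(U)\le\tau\binom u2\le\kappa\Lambda u$. ∎

The error-free columns now depend on the restricted run. We handle this by showing that the run has few possible states.

**Lemma V.2.** *There is a family $\mathcal F(E)$ of at most $2^{2t/L}$ subsets of $E$, not depending on the key, with the following property. Under (P1) and (P2), every residual set in a restricted run of locked BF-Max lies in $\mathcal F(E)$, however ties are broken.*

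*Proof.* Consider the consecutive iterations that start from sets of level $\ell\ge2$, and let $V$ be the set they flip. All biases involved are bounded below by a positive constant. By (8) and (P1), an iteration starting from $R$ has gain at least $(d_\ell-O(\kappa\Lambda))\,b(R)$. It therefore raises $\ln b$ by at least $2(d_\ell-O(\kappa\Lambda))/r$. By (P1), the total increase of $\ln b$ is at most $2\mu(V)+O(\kappa)$. Hence
$$\sum_{i\in V}(d_\ell-v_i)\le O(\kappa r).$$
Fewer than $Lm$ positions of $V$ lie in classes above $\ell$, and they contribute at least $-O(\eta r)$. Each position in a class below $\ell$ contributes $\Omega(\Lambda)$. So $V$ contains $O(\kappa t)$ positions from classes below $\ell$.

Summing over levels, a residual set of level $\ell$ misses $O(\kappa t)$ errors of the lower classes. It also contains fewer than $Lm=O(\kappa t)$ errors of the higher classes. Let $\mathcal F(E)$ consist of all subsets with these two properties. For small $\kappa$,
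$$|\mathcal F(E)|\le L\,2^{t/L}\sum_{k\le O(\kappa t)}\binom tk\le2^{2t/L}.\qquad∎$$

*Proof of Theorem V.1.* Suppose that (P1) and (P2) hold and that decoding fails. Consider the first flip of a position $i$ outside the current residual set $R$, and let $\ell$ be the level of $R$. By Lemmas IV.3 and V.2, $R\in\mathcal F(E)$ and
$$b(R)\ge\varepsilon_\ell+\alpha,\qquad g_i(R)\ge\gamma_\ell+\alpha a\Lambda.\tag{10}$$
We bound the probability of (10) for fixed $E$, $R$ and $i\notin R$, over an unconditioned random key.

Let $R_1$ be the part of $R$ in the block of $i$, and let $R_0=R\setminus R_1$. For large $n_0$, (10) implies $b(R_0)\ge b(R)-4A/n_0\ge\varepsilon_\ell$. Let $I$ count the rows of $J_i$ covered by $R_1$, so that $g_i(R)\le g_i(R_0)+2I$. The set $J_i$ is uniform and independent of $\mathbf s(R_0)$. By Lemma IV.1, (10) has probability at most $e^{-c\Lambda}+\Pr[I\ge\alpha a\Lambda/2]$.

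Join two elements of $\mathbb Z_r$ if they differ by $\pm(x-x')$, where $x$ is the shift of $i$ and $x'$ is the shift of a position in $R_1$. This graph has no loops and has degree at most $2t/n_0$. If $I^*$ counts the elements of $K$ with a neighbor in $K$, then $I\le I^*$.

Draw $K$ in random order, and let $I'\le I^*$ count the elements with an earlier neighbor. Given $K$, the mean of $I'$ is at least $I^*/2$, so $I'\ge I^*/4$ with probability at least $1/3$. Given the earlier draws, each draw has an earlier neighbor with probability at most $8A/n_0$. By (3), for large $n_0$,
$$\Pr[I\ge\alpha a\Lambda/2]\le3\cdot2^{2A\Lambda}(8A/n_0)^{\alpha a\Lambda/8}\le2^{-\Lambda}.$$

Our choice of $L$ gives $|\mathcal F(E)|\le2^{\delta\Lambda/4}$. The probability that the key is admissible and decoding fails is therefore at most
$$e^{-\omega(t)}+2n\,2^{\delta\Lambda/4}\,2^{-(1-\delta/2)\Lambda}.$$
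Since $n$ is polynomial in $\Lambda$ and keys are admissible with probability $1-o(1)$, the theorem follows. ∎

## VI. Allowing a few more iterations

By counting syndromes, any decoder that corrects half of all errors of weight $t$ needs $r\ge t\log_2(n/t)-1$. The gap between this and (6) is due to the limit of $t$ iterations.

**Theorem VI.1.** *For every $\delta\in(0,1/2)$ there are $L$, $\eta$ and $C$ such that the following holds. Let $t\ge C$, $n/t\ge C$ and $(1-\delta)r\ge t\log_2(n/t)$, and let $E$ be balanced. Then BF-Max with $\lceil(1+\delta)t\rceil$ iterations has average DFR at most $1/t$ on the graded ensemble.*

*Proof.* Put $\kappa'=\kappa^2\eta$, choose $\eta'$ small in terms of $\kappa'$, and let $m'=\lceil\eta't\rceil$. Assume the conclusion of Lemma IV.2 for both $(\kappa,\eta)$ and $(\kappa',\eta')$.

Call $i\notin R$ *dangerous* for $R\subseteq E$ if $b(R)\ge\varepsilon_\ell$ and $g_i(R)\ge\gamma_\ell$ for some $\ell$. Given the columns of $R$, positions are dangerous independently, each with probability at most $Le^{-c\Lambda}$. Also $ne^{-c\Lambda}\le t2^{-\delta\Lambda/2}$. So at least $\kappa'\eta't$ of them are dangerous with probability at most
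$$\big(eL2^{-\delta\Lambda/2}/(\kappa'\eta')\big)^{\kappa'\eta't}\le4^{-t}.$$
Assume that this happens for no $R\subseteq E$. Our assumptions fail with total probability at most $1/t$, and the rest of the proof is deterministic.

During decoding, let $R$ be the set of errors never flipped. A flip is *regular* if it flips a position of $R$. Let $X$ be the set of positions that have undergone a flip that is not regular. The residual error is a disjoint union $Z=R\cup W$ with $W\subseteq X$. The *first stage* lasts while $R$ is not small and $|X|<\kappa m$.

*Gains stay large.* Let $R$ have level $\ell$, and take $U$ as in Lemma IV.3. By (1), passing from $R$ to $Z$ changes the total gain of $U$ by at most $4\,\mathrm{ov}(U\cup W)\le8\kappa\Lambda m$. So every flip of the first stage has gain at least $\gamma_\ell+\alpha a\Lambda/2$. In particular, the stage ends.

*Few positions are flipped wrongly.* Let $X$ now denote its value at the end of the stage, so that $|X|\le m$. Split the chain of values of $R$ into at most $2/\eta'$ groups of at most $m'$ consecutive sets. In a group, let $R^-$ be the smallest set and $R^-\cup V$ the largest, with $|V|<m'$.

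Just before the first flip of $i\in X$ that is not regular, we have $i\notin Z$. Moreover $b(R^-)\ge\varepsilon_\ell$ for the current group and level, because $R^-$ has level at most $\ell$. The lower bound on the gain forces one of three cases.

1. Position $i$ is dangerous for $R^-$. Over all groups, there are at most $2\kappa't$ such positions.
2. At least $\alpha a\Lambda/8$ rows of $J_i$ are covered by $V\setminus\{i\}$. Any set $Y$ of at most $m'$ such positions satisfies $|Y|\alpha a\Lambda/8\le2\,\mathrm{ov}(V\cup Y)\le4\kappa'\Lambda m'$. So there are $O(\kappa'm')$ of them per group, and $O(\kappa't)$ overall.
3. At least $\alpha a\Lambda/8$ rows of $J_i$ are covered by $X\setminus\{i\}$. By (1), there are at most $16\kappa|X|/(\alpha a)\le|X|/2$ such positions in $X$.

Hence $|X|=O(\kappa't)=O(\kappa^2m)<\kappa m$, and the stage ends because $R$ becomes small.

*Few iterations are used.* Split the stage into at most $\lceil t/m\rceil$ intervals, each with at most $m$ regular flips. The set $Y$ of positions flipped in one interval has size at most $(1+\kappa)m$. Pair consecutive flips of each position, leaving at most one unpaired.

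The two flips of a pair have opposite effects on the rows that are not shared within $Y$. Together they therefore lower the syndrome weight on the shared rows by at least $\alpha a\Lambda$. That weight starts at no more than $\mathrm{ov}(Y)$, and the unpaired flips raise it by at most $2\,\mathrm{ov}(Y)$. So there are at most $3\,\mathrm{ov}(Y)/(\alpha a\Lambda)=O(\kappa m)$ pairs. The first stage thus takes at most $(1+O(\kappa))t$ iterations.

*Decoding finishes.* Now $|Z|\le(L+1)m$, and the syndrome weight is $O(\Lambda m)$. While $0<|Z|\le\sqrt\eta\,t$, (9) shows that each iteration lowers this weight by at least $a\Lambda/2$. There are only $O(m)$ such iterations, and each changes $|Z|$ by one. Hence $|Z|$ stays below $\sqrt\eta\,t$ and reaches zero. The total number of iterations is at most $(1+O(\kappa))t\le(1+\delta)t$. ∎

## VII. Conclusion

For codes with independent columns, greedy decoding with one iteration per error has optimal failure exponent $r/t$, up to the term $\log_2n$. Graded column weights approach it on balanced errors, and no metric computed from a bit's own column and the transcript does better. High-rate QC-MDPC codes reach the same exponent on errors spread equally among the blocks. It remains open whether the lower bound holds for BF-Max on QC ensembles, and how much grading gains with only two circulant blocks.
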